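\documentclass[aps,prx,onecolumn,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dtr}{d_{\mathrm{tr}}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\newcommand{\kk}[1]{|#1\rangle\!\rangle}
\newcommand{\bb}[1]{\langle\!\langle #1|}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{defn}{Definition}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}

\begin{document}

\title{What input control is worth in learning quantum processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine what a learner loses by observing a quantum process instead of choosing its inputs. The observer receives copies of the Choi state of an unknown channel with input dimension $d$, while the experimenter makes $n$ adaptive, entangled queries. We show that $\Theta(n\min\{n,d\})$ copies are sufficient and necessary to simulate the $n$ queries up to a single random rotation of the input space, common to all of them. The simulation is exact. With $O(dn+d^2)$ copies the rotation can be kept as close to the identity as the standard quantum limit allows. Neither bound depends on the output dimension. Consequently, for every property that does not depend on the input basis, input control gives at most a quadratic advantage in any dimension. For agnostic learning to accuracy $\epsilon$, $n$ queries can be replaced by $O(dn+d^2/\epsilon^2)$ samples, and both terms are necessary. For fixed $d$, the same bound holds up to logarithms for realizable learning of every concept class. As a by-product, every adaptive strategy can be parallelized with a number of uses linear in $n$. The proofs rest on an exact solution of port-based teleportation with recycled ports.
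\end{abstract}

\maketitle

\section{Introduction}

Some processes can be experimented on, and others can only be watched. Most algorithms for learning quantum channels assume the first situation: the learner prepares each input, entangles it with a memory, and chooses it in the light of earlier outputs. Fanizza, Quek and Rosati~\cite{FQR}, building on Chung and Lin~\cite{CL}, developed a statistical learning theory for the second. They showed that learning remains possible without input control, and proposed extending the theory to metrology and sensing. Their work leaves a basic question open: \emph{how much is lost?}

For a classical channel with $d$ inputs the answer is rejection sampling. An observer who has stored $O(dn)$ random input-output pairs can answer $n$ adaptive queries by looking up a matching pair each time. This argument fails for quantum channels, because a query may be entangled with a memory and cannot be looked up. Its conclusion fails too. With $n$ queries one resolves a phase to $1/n$, and this takes order $n^2$ independent samples. Accordingly, the known general simulation uses $O(d^2n^2)$ samples~\cite{IH,PLLP}, and it leaves room for a quadratic advantage in every learning problem.

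We show that the obstruction is confined to $d^2-1$ real numbers, which specify a reference frame for the input space. Once the frame is allowed to fluctuate, quantum rejection sampling works exactly and at the classical cost. When $d$ is large it works at a cost independent of $d$, which has no classical counterpart.

\subsection{Setting: queries, samples and frames}

A process is a channel $\E$ with input space $\mathbb C^d$, $d\ge2$, and an output space of any finite dimension. We compare two learners.
\begin{itemize}
\item \textbf{With input control.} The learner makes $n$ \emph{queries}. Each query applies $\E$ to a register of the learner's choice. Between queries it may apply any quantum operation to its memory and to the outputs received so far.
\item \textbf{Without input control.} The learner receives $K$ \emph{samples}. Each sample is the output for a maximally mixed input, together with the system that purifies that input. This is the Choi state
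\begin{equation}
J_\E=\frac1d\sum_{a,b}\ket a\bra b_A\otimes\E(\ket a\bra b)_B .
\end{equation}
The learner may process the samples jointly.
\end{itemize}
One query produces one sample, so only the opposite conversion is in question.

The imaging scenario of Ref.~\cite{FQR} is a special case. Nature draws $x\sim\mathcal D$, applies a channel $\Lambda_x$ to the probe, and then reveals $x$. In this case
\begin{equation}\label{eq:cq}
\E(\cdot)=\sum_x\mathcal D(x)\proj x\otimes\Lambda_x(\cdot),\qquad
J_\E=\sum_x\mathcal D(x)\proj x\otimes\rho(x),\qquad \rho(x)=J_{\Lambda_x},
\end{equation}
so a sample is a classical-quantum example $(x,\rho(x))$, and a query controls the probe but not $x$. Since $x$ is part of the output, it matters that none of our bounds depends on the output dimension.

For $V\in\mathrm U(d)$ write
\begin{equation}
\E_V(\cdot)=\E(V\cdot V^\dagger),\qquad \Delta(V)=\sqrt{1-|\Tr V|^2/d^2}.
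\end{equation}
The number $\Delta(V)$ is the trace distance between the Choi states of $V$ and of the identity. Hence $\dtr(J_{\E_V},J_\E)\le\Delta(V)$.

\begin{defn}
Let $\nu$ be a probability measure on $\mathrm U(d)$. A device \emph{answers $n$ queries in the frame $V\sim\nu$} if every $n$-query strategy ends in exactly the state it would reach if $V\sim\nu$ were drawn once, kept secret, and every query were answered by $\E_V$.
\end{defn}

\subsection{Results}

\subsubsection{Simulating input control}

The devices below do not depend on $\E$ or on the strategy. They act only on the purifying systems and on the query registers, and they answer each query by handing over one of the stored outputs. They may abort, but only before the first query and with a probability independent of $\E$.

\begin{theorem}[Queries from samples, in a random frame]\label{th:haar}
Let $r=\min\{n,d\}$ and $K\ge C_0nr$, where $C_0$ is an absolute constant. There is a device that takes $K$ samples, aborts with probability at most $2e^{-K/(400r)}$, and otherwise answers $n$ queries in a Haar-random frame. Conversely, any procedure that does this for all channels, even with error $1/2$ in trace distance, needs $\Omega(nr)$ samples.
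\end{theorem}

For example, $O(n^2)$ samples yield $n$ identical copies of $\E(\proj\psi)$ for one random $\psi$, however large $d$ is. With $K$ of order $dn+d^2$ the frame can also be aligned.

\begin{theorem}[Queries from samples, in a nearly aligned frame]\label{th:aligned}
Let $K\ge8dn+12d^2$. There is a device that takes $K$ samples, aborts with probability at most $e^{-K/(4d)}$, and otherwise answers $n$ queries in a frame $V\sim\nu$. The measure $\nu$ depends only on $d,n,K$, and
\begin{equation}
\Ex\,\Delta(V)^2\le 2d^2/K .
\end{equation}
\end{theorem}

A fixed entangled probe aligns the frame well enough to remove it from the statement.

\begin{theorem}[Linear parallelization]\label{th:parallel}
For $0<\epsilon\le1$ there is a pure state of $K\le5d^2n/\sqrt\epsilon$ pairs of qudits with the following property. After $\E$ is applied once to one half of each pair, the resulting state suffices to simulate any adaptive $n$-query strategy for $\E$, with error at most $\epsilon$ in trace distance.
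\end{theorem}

\subsubsection{Learning without input control}

Call a problem \emph{frame-independent} if replacing $\E$ by $\E_V$ changes neither the validity of the promise nor the set of correct answers. Examples are estimating a capacity, the minimum output entropy or the unitarity of a channel, and testing its Kraus rank or whether it breaks entanglement.

\begin{theorem}[Frame-independent problems]\label{th:invariant}
If $n$ queries solve a frame-independent problem with probability $p$, then $O(n\min\{n,d\})$ samples solve it with probability at least $p-e^{-n}$.
\end{theorem}

Equivalently, a lower bound of $K$ samples gives a lower bound of $\Omega(\sqrt K+K/d)$ adaptive queries.

Learning a process is not frame-independent, but it tolerates a small rotation. Let $\mathcal P$ be a set of channels closed under $\E\mapsto\E_V$. Let $R_\E(h)\in[0,1]$ be the risk of a hypothesis $h$ in a class $\mathcal C$, and assume
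\begin{equation}\label{eq:lip}
|R_{\E_V}(h)-R_\E(h)|\le\Delta(V).
\end{equation}
In the agnostic setting $\mathcal P$ consists of all channels, or of all channels of the form~\eqref{eq:cq}, so it is closed. Condition~\eqref{eq:lip} holds for both losses of Ref.~\cite{FQR}, the trace distance to a state and the rejection probability of a projector. It also holds for the maximum error in shadow tomography of $J_\E$.

\begin{theorem}[Agnostic learning]\label{th:agnostic}
Suppose that, for some $\eta,\epsilon\ge0$, a learner with $n$ queries satisfies $\Ex R_\E(\hat h)\le\eta\inf_hR_\E(h)+\epsilon$ for every $\E\in\mathcal P$. For $K\ge8dn+12d^2$ there is a learner with $K$ samples such that, for every $\E\in\mathcal P$,
\begin{equation}\label{eq:agn}
\Ex R_\E(\hat h)\le\eta\inf_hR_\E(h)+\epsilon+\frac{2(1+\eta)d}{\sqrt K}.
\end{equation}
\end{theorem}

For constant $\eta$, therefore, $O(dn+d^2/\epsilon^2)$ samples give excess risk $2\epsilon$. A realizable learner for a class that is not closed under rotations can fail under a tiny change of frame, so that case needs another argument.

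\begin{theorem}[Realizable learning of any class]\label{th:realizable}
Let $\mathcal C$ be any set of channels. Suppose that, for every $\E\in\mathcal C$, a learner with $n$ queries outputs a description of a state $\hat J$ with $\dtr(\hat J,J_\E)\le\epsilon$ with probability at least $0.99$. Then
\begin{equation}
K=O\!\left((d^3n+\epsilon^{-2})\,(d^2\log 2n)^3\right)
\end{equation}
samples suffice to achieve $\dtr(\hat J,J_\E)\le4\epsilon$ with probability at least $2/3$.
\end{theorem}

Thus, for a probe of fixed dimension, a class gains more than logarithmic factors from input control only if it can already be learned from about $1/\epsilon^2$ samples.

\subsubsection{Examples}

Section~\ref{sec:examples} shows that both the factor $d$ and the last term of Eq.~\eqref{eq:agn} are necessary. It also treats an image with $M$ pixels, each applying an unknown unitary to a qubit. If the learner picks the pixel, the error is $O(M/n)$, the Heisenberg limit. If Nature picks the pixel and reveals it afterwards, then for large $M$ every strategy has error $\Omega(\sqrt{M/n})$, although each use is noiseless and the probe is fully controlled.

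\subsection{Related work}

Refs.~\cite{CL,FQR} give sufficient conditions for learning from samples, and recent work on shadow tomography~\cite{COPW,JHL,GPSTW} strengthens the tools available in that model. Refs.~\cite{SKJ,BGM} study the value of quantum memory and of joint access to several uses of a channel. Here both learners have unlimited memory, and only control over the inputs differs.

Teleportation-covariant channels can be simulated with one sample per query~\cite{PL}. For general channels the standard tool is the port-based teleportation of Ishizaka and Hiroshima~\cite{IH}, analyzed through representation theory in Refs.~\cite{SSMH,CLMSSW}. Using fresh ports for each query costs $O(d^2n^2)$ samples~\cite{PLLP}, or $O(d^2n^{3/2})$ parallel uses with the optimized probes of Ref.~\cite{YKSQM}. Multi-port schemes~\cite{MSK} reach a nearly linear rate with an optimized probe, but they need all inputs at once.

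Our basic device uses the measurement of Ref.~\cite{IH}. The idea of reusing the leftover ports is due to Strelchuk, Horodecki and Oppenheim~\cite{SHO}, who bounded how much each round degrades the resource; see also Ref.~\cite{KGBOSM}. The closest result is that of Yoshida \emph{et al.}~\cite{YKSQM}, who relate the fidelity of one round of port-based teleportation to that of unitary estimation. We solve all rounds exactly and find that their errors consist of one and the same random unitary.

Parallel strategies are known to be optimal for covariant estimation of unitaries~\cite{CDP08}, and asymptotically optimal for single-parameter Fisher information~\cite{KGAD}. Ref.~\cite{BDSW} parallelizes asymmetric discrimination of two channels with a quadratic number of uses. In local estimation, Heisenberg scaling is governed by an effective Hamiltonian on the input space~\cite{FI,ZJ}. Theorem~\ref{th:aligned} is a global, finite-size counterpart of that fact. Heisenberg-limited estimation of functions with chosen positions was studied by Kura and Ueda~\cite{KU}.

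Three further ingredients come from earlier work. Keeping only the permutation register of the Schur decomposition is the standard way to communicate without a shared frame~\cite{BRS}, and it also underlies random purification~\cite{TWZ}. The probe in Theorem~\ref{th:parallel} is a variant of that of Yang, Renner and Chiribella~\cite{YRC}. Theorem~\ref{th:realizable} uses threshold search~\cite{BO} and a form of the quantum OR test~\cite{HLM}.

\subsection{Simulation algorithms: technical overview}

\subsubsection{Recycled teleportation (summary of Section~\ref{sec:tele})}

We find vectors $\ket{\Omega(V)}$ of the ports on which teleportation acts in a simple way. It delivers $V\ket\psi$ in place of $\ket\psi$ and leaves the other ports in a vector of the same form, with the same $V$. The actual resource is a superposition $\int\varphi(V)\ket{\Omega(V)}\,dV$. If the Young diagrams in the resource have at least $n$ boxes in every row, the unused ports decohere this superposition completely. The strategy then sees a classical random frame with density $|\varphi|^2$.

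\subsubsection{Choice of resource (summary of Section~\ref{sec:sim})}

A rectangular diagram gives a Haar-random frame. Independent samples give a frame at the standard quantum limit, and a broad superposition of diagrams gives one at the Heisenberg limit. To remove $d$ from Theorem~\ref{th:haar}, we show that $n$ queries in a random frame can be compressed, one at a time, into a random subspace of dimension $n$.

\subsubsection{Learning (summary of Section~\ref{sec:learn})}

An agnostic learner can be run directly on $\E_V$. For a realizable learner we first parallelize, which lets us postpone the correction of the frame until the data are stored. We then search a net of frames for one in which the learner works.

\subsection{Outlook}

The quadratic cost in Theorem~\ref{th:haar} is necessary for simulation. We do not know whether a frame-independent decision problem attains it. The powers of $d$ and $\log n$ in Theorem~\ref{th:realizable} have not been optimized. Our devices answer queries in a definite order, and strategies with indefinite causal order remain to be treated.

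\section{Preliminaries}

\subsection{Notation and strategies}\label{sec:strat}

We write $\dtr(\rho,\sigma)=\frac12\|\rho-\sigma\|_1$ and $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1$. Integrals over unitaries and isometries use the Haar probability measure. For a matrix $V$ let $\kk V_{AB}=\sum_a\ket a_A\otimes V\ket a_B$. Then
\begin{equation}\label{eq:tele}
\bb\one_{AC}\big(\kk V_{AB}\otimes\ket\psi_C\big)=V\ket\psi_B .
\end{equation}

Any strategy can be purified, so that it starts in a pure state and applies isometries between queries. If each query is answered by a unitary $V$, its final state is a unit vector $\ket{\Psi(V)}$ whose entries are homogeneous polynomials of degree $n$ in the entries of $V$.

We use two facts about sequential devices~\cite{CDP09}. First, suppose that channels $\mathcal T_m$ from $m$ inputs to $m$ outputs satisfy $\Tr_m\circ\mathcal T_m=\mathcal T_{m-1}\circ\Tr_m$ for $m\le n$, where $\Tr_m$ discards the last system. Then $\mathcal T_n$ is realized by a device with memory that returns each output before receiving the next input. Second, two sequential devices that induce the same channel from their $n$ inputs to their $n$ outputs leave every strategy in the same final state.

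\subsection{Schur--Weyl duality}

The following facts are standard~\cite{GW,Stanley,Jucys}. We have $(\mathbb C^d)^{\otimes m}=\bigoplus_\lambda Q_\lambda^d\otimes S_\lambda$, where $\lambda$ ranges over Young diagrams with $m$ boxes and at most $d$ rows. The operators $V^{\otimes m}$ act irreducibly on $Q^d_\lambda$, with character $\chi_\lambda$ and dimension $q_\lambda$. The permutations $P_\pi$ act irreducibly on $S_\lambda$, of dimension $f_\lambda$. The projector $\Pi_\lambda$ onto the summand $\lambda$ is real and symmetric.
\begin{itemize}
\item An operator that commutes with every $V^{\otimes m}$ is a linear combination of the $P_\pi$. It is therefore determined by its traces against them.
\item The characters are orthonormal. For every homogeneous polynomial $g$ of degree $m$ in the matrix entries,
\begin{equation}\label{eq:pw}
\int\overline{\chi_\lambda(V)}\,V^{\otimes m}dV=\frac{\Pi_\lambda}{q_\lambda},\qquad
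\int\sum_\lambda q_\lambda\chi_\lambda(U^\dagger V)\,g(U)\,dU=g(V).
\end{equation}
\item If $\lambda_d\ge n$, then $\chi_\lambda(V)$ is $\det(V)^n$ times a homogeneous polynomial of degree $m-dn$.
\item $\chi_\lambda(V)\Tr V=\sum_{\mu:\lambda\nearrow\mu}\chi_\mu(V)$, where $\lambda\nearrow\mu$ means that $\mu$ is obtained by adding one box to $\lambda$.
\item $(\Pi_\kappa\otimes\one)\Pi_\lambda\ne0$ exactly when $\kappa\subseteq\lambda$. If $\kappa\nearrow\lambda$, this projector has rank $f_\kappa q_\lambda$.
\item With $P_{ij}$ the swap of systems $i$ and $j$, Jucys' identity and the hook-content formula give
\begin{equation}\label{eq:jucys}
G:=m!\sum_\lambda\frac{q_\lambda}{f_\lambda}\Pi_\lambda=\prod_{j=1}^m\Big(d+\sum_{i<j}P_{ij}\Big).
\end{equation}
\end{itemize}
Measuring $\{\Pi_\lambda\}$ on the $A$ systems of $K$ samples gives the outcome $\lambda$ with probability $p_\lambda=q_\lambda f_\lambda/d^K$. Appendix~\ref{app:shapes} proves the following estimates.

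\begin{lemma}\label{le:shapes}
Let $\lambda$ have distribution $p_\lambda$.
\begin{enumerate}
\item[(a)] If $K\ge8dn+12d^2$, then $\Pr(\lambda_d<n)\le e^{-K/(4d)}$.
\item[(b)] For every integer $t\ge1$, $\Pr(\lambda_1\ge t)\le\big[e^2K(t^{-2}+(td)^{-1})\big]^t$. The same bound holds for the length of the first column.
\item[(c)] If $r=\min\{n,d\}$ and $K\ge C_0nr$ with $C_0=2\cdot10^5$, then $\Pr(\lambda_r<n)\le2e^{-K/(400r)}$.
\end{enumerate}
\end{lemma}

\subsection{Statistical tools}

We need the following special case of threshold search~\cite[Theorem 1.1]{BO}. Let $Y_1,\dots,Y_L$ be known operators between $0$ and $\one$, and let $\omega$ be an unknown state with $\max_j\Tr[\omega Y_j]>0.8$. Then $O(\log^2 (2L))$ copies of $\omega$ suffice to find, with probability $0.99$, an index $j$ with $\Tr[\omega Y_j]>0.4$.

Our lower bounds use Assouad's method~\cite{Yu}. Here $|b-b'|$ is the Hamming distance.

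\begin{lemma}\label{le:assouad}
Let $J_b$, $b\in\{0,1\}^M$, be states with $1-F(J_b,J_{b'})\le1/(8K)$ whenever $|b-b'|=1$. Let the losses satisfy $\ell_b(h)+\ell_{b'}(h)\ge\alpha|b-b'|$ for all $b,b',h$. Every learner given $J_b^{\otimes K}$ has $\max_b\Ex\,\ell_b(\hat h)\ge\alpha M/8$.
\end{lemma}
\begin{proof}
For neighbors, $\dtr(J_b^{\otimes K},J_{b'}^{\otimes K})\le\sqrt{1-F^{2K}}\le1/2$. For uniform $b$, any estimate $\hat b$ thus gets each bit wrong with probability at least $1/4$. Take $\hat b$ to minimize $\ell_{\hat b}(\hat h)$, so that $\alpha|\hat b-b|\le2\ell_b(\hat h)$.
\end{proof}

\section{Teleportation with recycled ports}\label{sec:tele}

Algorithm~\ref{alg}, Lemma~\ref{le:step} and Theorem~\ref{th:core} also allow $d=1$. A \emph{port} is a pair $A_jB_j$.

\begin{algo}[Recycled teleportation]\label{alg}
Keep a set $I$ of unused ports, initially $\{1,\dots,K\}$. On receiving a query register $C$:
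\begin{enumerate}
\item Let $\Sigma=\sum_{i\in I}\kk\one\bb\one_{A_iC}$. Apply the instrument with Kraus operators
\begin{equation}
M_j=\bb\one_{A_jC}\,\Sigma^{-1/2},\qquad j\in I,
\end{equation}
where the inverse is taken on the support. The projector onto the kernel of $\Sigma$ completes the instrument and signals failure.
\item On outcome $j$, return $B_j$ and remove $j$ from $I$.
\end{enumerate}
\end{algo}

Let $G_I$ be the operator~\eqref{eq:jucys} on the systems $A_i$, $i\in I$. With $m=|I|$, define
\begin{equation}
\ket{\Omega_I(V)}=(G_I/m!)^{1/2}\bigotimes_{i\in I}\kk V_{A_iB_i}.
\end{equation}
These vectors are not normalized. Their inner products are
\begin{equation}\label{eq:kernel}
\langle\Omega_I(U)|\Omega_I(V)\rangle=\frac{1}{m!}\Tr\big[G_I(U^\dagger V)^{\otimes m}\big]=\sum_{\lambda}q_\lambda\chi_\lambda(U^\dagger V),
\end{equation}
which is the kernel in Eq.~\eqref{eq:pw}.

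\begin{lemma}[One round preserves the frame]\label{le:step}
For all $V$, $\psi$ and $j\in I$,
\begin{equation}
M_j\,\ket{\Omega_I(V)}\ket\psi_C=\frac1{\sqrt m}\ket{\Omega_{I\setminus j}(V)}\otimes V\ket\psi_{B_j}.
\end{equation}
\end{lemma}
\begin{proof}
Let $X_j=d+\sum_{i\in I\setminus j}P_{ij}$, acting on the $A$ systems. Since $G_I$ commutes with permutations, Eq.~\eqref{eq:jucys} gives $G_I=G_{I\setminus j}X_j$ for every $j$. The operators $G_I$ and $G_{I\setminus j}$ commute and are positive definite. So $X_j$ is positive definite and $X_j^{-1/2}=G_{I\setminus j}^{1/2}G_I^{-1/2}$.

For $i\ne j$, both $\bb\one_{A_jC}\,\kk\one\bb\one_{A_iC}$ and $\bb\one_{A_jC}P_{ij}$ send $\ket a_{A_i}\ket b_{A_j}\ket c_C$ to $\delta_{ac}\ket b_{A_i}$. Therefore $\bb\one_{A_jC}\Sigma=\bb\one_{A_jC}X_j$. The operator $\Sigma$ commutes with permutations of the $A$ systems, hence with $X_j$. The last identity thus extends to all powers, and by interpolation to all functions. In particular,
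\begin{equation}
M_j=\bb\one_{A_jC}X_j^{-1/2}=G_{I\setminus j}^{1/2}\,\bb\one_{A_jC}\,G_I^{-1/2}.
\end{equation}
Apply this to $\ket{\Omega_I(V)}\ket\psi$ and use Eq.~\eqref{eq:tele}.
\end{proof}

Given real amplitudes $a_\lambda$ on diagrams with $K$ boxes, with $\sum_\lambda a_\lambda^2=1$, define
\begin{equation}\label{eq:resource}
\ket{R_a}=\sum_\lambda\frac{a_\lambda}{\sqrt{q_\lambda f_\lambda}}\,(\Pi_\lambda)_A\kk\one^{\otimes K},\qquad
\varphi_a(V)=\sum_\lambda a_\lambda\overline{\chi_\lambda(V)} .
\end{equation}
Both have unit norm.

\begin{theorem}[Exact solution of recycled teleportation]\label{th:core}
Suppose that $\lambda_d\ge n$ whenever $a_\lambda\ne0$. Prepare $\ket{R_a}$ and apply $\E$ to every $B_j$. On this state Algorithm~\ref{alg} never fails in the first $n$ rounds, and it answers $n$ queries in the frame $V\sim|\varphi_a(V)|^2dV$.
\end{theorem}
\begin{proof}
The algorithm does not act on $B_j$ before returning it. We may therefore postpone the action of $\E$ on $B_j$ until then and regard it as part of the strategy. So it suffices to treat the identity channel and a purified strategy, with vectors $\ket{\Psi(V)}$ as in Section~\ref{sec:strat}.

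The first identity in Eq.~\eqref{eq:pw} gives $\ket{R_a}=\int\varphi_a(V)\ket{\Omega_{\{1,\dots,K\}}(V)}\,dV$. Fix distinct outcomes $j_1,\dots,j_n$ and let $I$ be the set of remaining ports. By Lemma~\ref{le:step} and linearity, the unnormalized final vector for these outcomes is
\begin{equation}
\sqrt{\frac{(K-n)!}{K!}}\int\varphi_a(V)\,\ket{\Omega_I(V)}\otimes\ket{\Psi(V)}\,dV .
\end{equation}
Trace out the remaining ports and sum over the $K!/(K-n)!$ outcome sequences. The strategy is left with
\begin{equation}\label{eq:double}
\int dV\,\varphi_a(V)\ket{\Psi(V)}\int dU\,\langle\Omega_I(U)|\Omega_I(V)\rangle\;\overline{\varphi_a(U)}\bra{\Psi(U)} .
\end{equation}

By assumption, $\overline{\varphi_a(U)}$ is $\det(U)^n$ times a homogeneous polynomial of degree $K-dn$. The entries of $\bra{\Psi(U)}$ are homogeneous of degree $n$ in the entries of $\overline U$. For unitary $U$, the matrix $\det(U)\overline U$ is the cofactor matrix, whose entries are homogeneous polynomials of degree $d-1$ in $U$. Hence each entry of $\overline{\varphi_a(U)}\bra{\Psi(U)}$ agrees on $\mathrm U(d)$ with a homogeneous polynomial of degree $K-dn+n(d-1)=|I|$.

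Equations~\eqref{eq:pw} and~\eqref{eq:kernel} now evaluate the inner integral in Eq.~\eqref{eq:double}, and the whole expression equals
\begin{equation}
\int|\varphi_a(V)|^2\proj{\Psi(V)}\,dV .
\end{equation}
Its trace is one, so the failure outcomes have probability zero.
\end{proof}

The density $|\varphi_a|^2$ is invariant under conjugation. Such a frame disturbs a strategy only at second order.

\begin{lemma}\label{le:small}
Let $\nu$ be invariant under conjugation. For any $n$-query strategy, the final state in the frame $V\sim\nu$ is within trace distance $2n^2\,\Ex\Delta(V)^2$ of the final state obtained by querying $\E$.
\end{lemma}
\begin{proof}
Absorb $\E$ into the strategy and purify. Multiply $V$ by a phase so that $\Tr V\ge0$, and put $N=V-\one$. By conjugation invariance,
\begin{equation}
\Ex N=-\tfrac s2\one,\qquad\Ex N^\dagger N=\Ex NN^\dagger=s\one,\qquad s=2-2\,\Ex|\Tr V|/d\le2\,\Ex\Delta(V)^2 .
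\end{equation}
Let $\xi=\Psi(V)-\Psi(\one)$, and let $\psi_i$ be the state before query $i$ when $V=\one$. Telescoping gives $\|\xi\|\le\sum_i\|N\psi_i\|$, so $\Ex\|\xi\|^2\le n^2s$.

Next expand each $V$ as $\one+N$, and group the terms of $\xi$ by the first position $i$ and the last position $l$ at which $N$ occurs. A group with $i=l$ has an expectation of norm $s/2$. In a group with $i<l$, the queries between $i$ and $l$ sum to $V$ and the queries outside equal $\one$. Its overlap with a fixed unit vector is therefore at most $\|N^\dagger\phi_l\|\,\|N\psi_i\|$, for a vector $\phi_l$ of norm at most one that does not depend on $V$. By Cauchy--Schwarz this has expectation at most $s$. Thus $\|\Ex\xi\|\le ns/2+\binom n2s=n^2s/2$.

The trace distance in question is at most $\|\Ex\xi\|+\frac12\Ex\|\xi\|^2\le n^2s$.
\end{proof}

\section{Simulation of input control}\label{sec:sim}

\subsection{A random frame in any dimension (upper bound of Theorem~\ref{th:haar})}

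Let $r=\min\{n,d\}$ and $k=nr$. Let $\kappa$ be the rectangle with $r$ rows of length $n$. The space $Q^r_\kappa$ is one-dimensional, with character $\det^n$. Let $\ket{R_\kappa}$ be the state~\eqref{eq:resource} in dimension $r$ with $a_\kappa=1$. Below, $W:\mathbb C^r\to\mathbb C^d$ is a Haar-random isometry and $\E_W=\E(W\cdot W^\dagger)$.

\begin{lemma}[Extracting a rectangle]\label{le:trim}
There is an operation on the $A$ systems of $K\ge k$ samples that aborts with probability $\Pr(\lambda_r<n)$, and otherwise selects $k$ ports and leaves them in the state
\begin{equation}
\int(\mathrm{id}\otimes\E_W^{\otimes k})\big(\proj{R_\kappa}\big)\,dW .
\end{equation}
\end{lemma}
\begin{proof}
The operation commutes with the action of $\E$, so we may take $\E$ to be the identity. For a set $T$ of $k$ ports, let $\Pi_{\kappa,T}$ be $\Pi_\kappa$ acting on $A_T$. The sum $\sum_T\Pi_{\kappa,T}$ represents a central element of the group algebra of permutations. It therefore equals $\sum_\lambda c_\lambda\Pi_\lambda$. Here $c_\lambda>0$ exactly when $\kappa\subseteq\lambda$, that is, when $\lambda_r\ge n$.

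Measure $\lambda$ and abort if $c_\lambda=0$. Otherwise apply the instrument with Kraus operators $c_\lambda^{-1/2}\Pi_{\kappa,T}$. The resulting vector is proportional to $(\Pi_{\kappa,T}\Pi_\lambda)_A\kk\one^{\otimes K}$.

This vector has type $\kappa$ on $A_T$ and is fixed by permutations of the pairs in $T$. By Schur's lemma its support on $A_TB_T$ lies in $Q^d_\kappa\otimes Q^d_\kappa\otimes\ket{\Phi_\kappa}$, where $\Phi_\kappa$ is the invariant unit vector of $S_\kappa\otimes S_\kappa$. The vector is also fixed by $\overline U^{\otimes K}_A\otimes U_B^{\otimes K}$, so the factor $Q_\kappa^d$ of $B_T$ is maximally mixed.

Discard the ports outside $T$ and the factor $Q^d_\kappa$ of $A_T$. Identify the remaining factor $S_\kappa$ of $A_T$ with $Q^r_\kappa\otimes S_\kappa\subseteq(\mathbb C^r)^{\otimes k}$. The state is now $(\one/q_\kappa)\otimes\proj{\Phi_\kappa}$.

Under the same identification, $\ket{R_\kappa}$ is $\ket{\Phi_\kappa}$ up to a phase. The map $W^{\otimes k}$ commutes with permutations, so it only appends a unit vector of $Q^d_\kappa$ on the $B$ side. Averaging over $W$ makes that factor maximally mixed. The two states agree.
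\end{proof}

\begin{lemma}[Compressing the queries]\label{le:compress}
Let $r=n<d$. There is a sequential device with $n$ inputs of dimension $d$ and $n$ outputs of dimension $r$ such that applying $\E_W$ to its outputs, with one common random $W$, answers $n$ queries in a Haar-random frame.
\end{lemma}
\begin{proof}
For $m\le n$, define a channel $\mathcal T_m$ from $(\mathbb C^d)^{\otimes m}$ to $(\mathbb C^r)^{\otimes m}$ as follows. Measure the diagram $\mu$, keep $S_\mu$, and replace $Q^d_\mu$ by the maximally mixed state on $Q^r_\mu$. The latter space is nonzero because $\mu$ has at most $m\le r$ rows.

The operator $\mathcal T_m(X)$ commutes with all $U^{\otimes m}$ and satisfies $\Tr[P_\pi\mathcal T_m(X)]=\Tr[P_\pi X]$ for all $\pi$. These two properties determine it. Now $\Tr_m\mathcal T_m(X)$ commutes with all $U^{\otimes(m-1)}$ and has the same traces against permutations as $\Tr_mX$. So it equals $\mathcal T_{m-1}(\Tr_mX)$, and $\mathcal T_n$ has a sequential realization.

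Similarly, $\int W^{\otimes n}\mathcal T_n(X)W^{\dagger\otimes n}dW$ commutes with all $U^{\otimes n}$ and has the same traces against permutations as $X$. So it equals $\int V^{\otimes n}XV^{\dagger\otimes n}dV$. Two sequential devices that induce the same channel are equivalent for every strategy.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{th:haar}]
Apply Lemma~\ref{le:trim}, whose abort probability is bounded by Lemma~\ref{le:shapes}(c). Then run Algorithm~\ref{alg} in dimension $r$. For each $W$, Theorem~\ref{th:core} applies to the channel $\E_W$, with $|\varphi|^2=|\det|^{2n}=1$. The queries are thus answered by $\E_{WV'}$, for a Haar-random $V'\in\mathrm U(r)$, and $WV'$ is again a Haar-random isometry. If $r=d$ this is the claim. If $r<d$, pass each query through the device of Lemma~\ref{le:compress} first.
\end{proof}

The lower bound is Proposition~\ref{pr:lower}.

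\subsection{A nearly aligned frame (proof of Theorem~\ref{th:aligned})}

Independent samples arise from the resource~\eqref{eq:resource} with $a_\lambda=\sqrt{p_\lambda}$. Let $\varphi$ be the corresponding function. We first show
\begin{equation}\label{eq:jitter}
\int\Delta(V)^2|\varphi(V)|^2dV\le\frac{d^2-1}{K+d^2}\le\frac{d^2}K ,
\end{equation}
which is a version of the usual fidelity bound for port-based teleportation.

For $\mu$ with $K+1$ boxes put $p_\mu=q_\mu f_\mu/d^{K+1}$. The rule for $\chi_\lambda\Tr V$ and Cauchy--Schwarz give
\begin{equation}
\int|\Tr V|^2|\varphi|^2dV=\sum_\mu\Big(\sum_{\lambda:\lambda\nearrow\mu}\sqrt{p_\lambda}\Big)^2\ge\Big(\sum_{\lambda\nearrow\mu}\sqrt{p_\lambda p_\mu}\Big)^2 .
\end{equation}
The projectors $(\Pi_\lambda\otimes\one)\Pi_\mu$ have normalized traces $w_{\lambda\mu}=f_\lambda q_\mu/d^{K+1}$, which sum to one. By Eq.~\eqref{eq:jucys}, the operator $d+\sum_{i\le K}P_{i,K+1}$ acts on their ranges as $x_{\lambda\mu}=(K+1)q_\mu f_\lambda/(f_\mu q_\lambda)$. Taking its normalized trace gives $\sum w_{\lambda\mu}x_{\lambda\mu}=d+K/d$. By Jensen's inequality,
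\begin{equation}
\sum_{\lambda\nearrow\mu}\sqrt{p_\lambda p_\mu}=\sum_{\lambda\nearrow\mu}w_{\lambda\mu}\sqrt{\frac{d(K+1)}{x_{\lambda\mu}}}\ge d\sqrt{\frac{K+1}{K+d^2}} .
\end{equation}
This proves Eq.~\eqref{eq:jitter}.

The device first makes the two-outcome projective measurement that tests $\lambda_d\ge n$, and aborts if the test fails. Let $p$ be the abort probability and $y=K/d^2\ge12$. Lemma~\ref{le:shapes}(a) gives $p\le e^{-K/(4d)}\le e^{-y/2}$, and so
\begin{equation}\label{eq:abort}
p\le0.03\,d^2/K\le0.0025 .
\end{equation}
If the test passes, the resource has the function $(\varphi-\varphi_-)/\sqrt{1-p}$, where $\varphi_-$ collects the terms with $\lambda_d<n$ and $\|\varphi_-\|_2^2=p$. Theorem~\ref{th:core} applies to it. Since $\Delta\le1$, the triangle inequality gives
\begin{equation}
\Ex\,\Delta(V)^2\le\frac{(d/\sqrt K+\sqrt p)^2}{1-p}\le\frac{2d^2}K .
\end{equation}
This completes the proof. \qed

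\subsection{Parallelization (proof of Theorem~\ref{th:parallel})}

Let $L=\lfloor\sqrt2\pi n/\sqrt\epsilon\rfloor$ and $K=dn+d(d-1)L\le5d^2n/\sqrt\epsilon$. For $t_2,\dots,t_d\in\{1,\dots,L\}$ set
\begin{equation}
\lambda_i=n+(d-i)L+t_i-1\quad(i\ge2),\qquad\lambda_1=K-\sum_{i\ge2}\lambda_i,\qquad
a_\lambda=\prod_{i=2}^d\sqrt{\frac2{L+1}}\,\sin\frac{\pi t_i}{L+1}.
\end{equation}
Set all other amplitudes to zero. These diagrams satisfy $\lambda_1>K/d>\lambda_2>\dots>\lambda_d\ge n$, so Theorem~\ref{th:core} applies and a box can be added to any row. With $e_i$ the unit vectors,
\begin{equation}
\int|\Tr V|^2|\varphi_a|^2dV=\sum_{i,j=1}^d\sum_\lambda a_\lambda a_{\lambda+e_i-e_j}.
\end{equation}
The overlap of the normalized sine vector with its shift by one is $c=\cos\frac\pi{L+1}$. Each inner sum is therefore $1$, $c$ or $c^2$, and $\Ex\Delta(V)^2\le1-c^2\le\pi^2/(L+1)^2$. By Lemma~\ref{le:small} the error is at most $2\pi^2n^2/(L+1)^2\le\epsilon$. \qed

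\section{Statistical learning with and without input control}\label{sec:learn}

\subsection{Frame-independent and agnostic problems (proofs of Theorems~\ref{th:invariant} and~\ref{th:agnostic})}

For Theorem~\ref{th:invariant}, run the query algorithm on the device of Theorem~\ref{th:haar} with $K=C_0nr$. For each $V$, the channel $\E_V$ satisfies the promise and has the same correct answers as $\E$. The abort probability is at most $2e^{-500n}\le e^{-n}$.

For Theorem~\ref{th:agnostic}, run the learner on the device of Theorem~\ref{th:aligned}, and output any hypothesis if the device aborts. Since $\E_V\in\mathcal P$, two applications of Eq.~\eqref{eq:lip} give, for each $V$,
\begin{equation}
\Ex[R_\E(\hat h)\mid V]\le\eta\inf_hR_{\E_V}(h)+\epsilon+\Delta(V)\le\eta\inf_hR_\E(h)+\epsilon+(1+\eta)\Delta(V).
\end{equation}
We have $\Ex\Delta(V)\le\sqrt2\,d/\sqrt K$. By Eq.~\eqref{eq:abort}, aborting adds at most $0.01\,d/\sqrt K$. This gives Eq.~\eqref{eq:agn}. \qed

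\subsection{Arbitrary concept classes (proof of Theorem~\ref{th:realizable})}

\emph{Storing the process.} Let $\sigma_\E$ be the state of Theorem~\ref{th:parallel} for $n$ queries and error $0.01$. Preparing it takes $O(d^2n)$ uses of $\E$. By Theorem~\ref{th:haar}, $O(d^3nN)$ samples yield $\sigma_{\E_V}^{\otimes N}$, for one unknown $V$, except with probability $0.01$. We condition on $V$. The value of $N$ is fixed at the end.

Let $\mathcal N$ be a $1/(100n)$-net of $\mathrm U(d)$ in operator norm. By the volume bound we can take $L=|\mathcal N|\le(1+200n)^{2d^2}$. For $W\in\mathcal N$, let $\mathcal A_W$ be the procedure that consumes one copy of $\sigma_{\E_V}$ to simulate the given learner, applying $W^\dagger$ before each query.

Let $W_*$ be a net point nearest to $V$. The simulation error is at most $0.01$, and the residual rotation contributes at most $n\|V-W_*\|\le0.01$. So $\mathcal A_{W_*}$ is $\epsilon$-accurate with probability at least $0.97$. Call $W$ \emph{bad} if $\mathcal A_W$ has error above $4\epsilon$ with probability more than $1/4$. It suffices to find a net point that is not bad.

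\emph{Comparing two frames.} The following procedure is a \emph{challenge} of $W$ by $W'$. Run $\mathcal A_W$ and $\mathcal A_{W'}$ on separate copies, obtaining $\hat J$ and $\hat J'$. If $\dtr(\hat J,\hat J')\le3\epsilon$, the challenge fails. Otherwise measure the projector onto the positive part of $\hat J'-\hat J$ on $\lceil10/\epsilon^2\rceil$ fresh samples $J_\E$. The challenge succeeds if the observed frequency is closer to the prediction of $\hat J'$.

When this measurement is made, the two predictions differ by more than $3\epsilon$. By Hoeffding's inequality, an $\epsilon$-accurate candidate wins with probability at least $1-e^{-5}>0.99$. Consequently:
\begin{itemize}
\item a challenge of $W_*$ by any $W'$ succeeds with probability at most $0.03+0.01=0.04$;
\item a challenge of a bad $W$ by $W_*$ succeeds with probability at least $0.97\cdot0.25\cdot0.99>0.24$.
\end{itemize}
Let $m=\lceil50\ln(100L)\rceil$, and let $\omega$ be the product state consumed by $m$ challenges. Let $T_{W,W'}$ be the measurement operator for the event that more than $0.14m$ of $m$ challenges of $W$ by $W'$ succeed. Hoeffding's inequality gives
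\begin{equation}\label{eq:amp}
\Tr[\omega T_{W_*,W'}]\le\frac1{100L}\ \text{ for all }W',\qquad
\Tr[\omega T_{W,W_*}]\ge0.99\ \text{ for bad }W .
\end{equation}

\emph{Combining the comparisons.} These operators need not commute. Define
\begin{equation}
Y_W=\Big(\one+10\sum_{W'\in\mathcal N}T_{W,W'}\Big)^{-1},
\end{equation}
which is known to the learner and lies between $0$ and $\one$. From $(1+t)^{-1}\ge1-t$ and Eq.~\eqref{eq:amp} we get $\Tr[\omega Y_{W_*}]\ge0.9$. For bad $W$, operator monotonicity of the inverse and the scalar bound $(1+10t)^{-1}\le1-t+0.1$ on $[0,1]$ give
\begin{equation}
\Tr[\omega Y_W]\le\Tr\big[\omega(\one+10T_{W,W_*})^{-1}\big]\le0.11 .
\end{equation}
Threshold search on $O(\log^2(2L))$ copies of $\omega$ therefore finds a net point $W$ that is not bad, with probability $0.99$. Run $\mathcal A_W$ on one further copy of $\sigma_{\E_V}$. The total probability of an error above $4\epsilon$ is at most $1/4+0.02<1/3$.

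We used $N=O(\log^3(2L))$ stored states and $O(\epsilon^{-2}\log^3(2L))$ further samples. Since $\log(2L)=O(d^2\log2n)$, the bound on $K$ follows. \qed

\section{Examples and lower bounds}\label{sec:examples}

\subsection{Producing identical copies}

Consider the strategy that queries $\ket0$ each time and keeps the outputs. For an isometric channel $W:\mathbb C^d\to\mathbb C^D$, in any frame, its final state is supported on the symmetric subspace of $(\operatorname{ran}W)^{\otimes n}$. The following proposition therefore gives the converse in Theorem~\ref{th:haar}.

\begin{proposition}\label{pr:lower}
Suppose that for every $D$ there is a channel that maps $K$ samples of any isometry $W:\mathbb C^d\to\mathbb C^D$ to a state with weight at least $1/2$ on that subspace. Then $K\ge nr/(4e^2)$, where $r=\min\{n,d\}$.
\end{proposition}
\begin{proof}
Take $W$ Haar-random. Split $d^{-K/2}\kk W^{\otimes K}=\zeta_++\zeta_-$ according to whether the diagram of the $A$ systems has $\lambda_1\ge n$ or $\lambda_1<n$. The projector onto the target subspace is $\binom{n+d-1}n\int(W\proj\psi W^\dagger)^{\otimes n}d\psi$.

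Fix $\psi$ and extend it to an orthonormal basis $e_1=\psi,e_2,\dots,e_d$. Write $\kk W=\sum_a\ket{\bar e_a}\otimes W\ket{e_a}$. The projector $\Pi_\lambda$ annihilates every basis word in which a letter occurs more than $\lambda_1$ times. So $\zeta_-$ is a sum of at most $d^K$ terms, each of norm at most $d^{-K/2}$ and each containing fewer than $n$ factors $W\psi$.

Given $We_2,\dots,We_d$, the vector $W\psi$ is uniform in a space of dimension $D-d+1$. By the optimal cloning bound~\cite{Werner}, at most $n-1$ copies of it yield $n$ copies with average squared overlap at most $n/(D-d+n)$. By Cauchy--Schwarz, the average weight that the channel sends from $\zeta_-$ into the target subspace is at most
\begin{equation}
\binom{n+d-1}n\frac{d^K\,n}{D-d+n}.
\end{equation}
This tends to zero as $D\to\infty$. The triangle inequality then forces $\Pr(\lambda_1\ge n)=\|\zeta_+\|^2\ge1/2$. Lemma~\ref{le:shapes}(b) bounds this probability by $(2e^2K/(nr))^n$, which gives the claim.
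\end{proof}

\subsection{Both costs in agnostic learning are necessary}

\begin{proposition}\label{pr:tight}
\begin{enumerate}
\item[(a)] For every $M$ there is a class of projectors for which $n$ queries give expected excess risk $O(\sqrt{M/n}/d)$ on all channels, while $K\ge dM$ samples leave worst-case expected excess risk $\Omega(\sqrt{M/(dK)})$.
\item[(b)] For unitary channels, with the trace distance of Choi states as the risk, $n$ queries give expected risk $O(d^2/n)$. For all sufficiently large $K$, $K$ samples leave worst-case expected risk $\Omega(d/\sqrt K)$.
\end{enumerate}
\end{proposition}
In (a), matching the accuracy of $n\gg M$ queries takes $\Omega(dn)$ samples, and for $M\gg d^3$ the last term of Eq.~\eqref{eq:agn} is negligible. Part (b) shows that this last term, and with it the alignment in Theorem~\ref{th:aligned}, has the optimal order.

\begin{proof}
(a) Let the output space have basis $\ket{i,y}$, for $1\le i\le M$ and $y\in\{0,1\}$, together with $\ket\perp$. For $h\in\{0,1\}^M$ take the projector $E_h=\proj0_A\otimes\sum_i\proj{i,h_i}$ and the risk $1-\Tr[J_\E E_h]$.

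With control, query $\ket0$ each time, measure the outputs in this basis, and minimize the empirical risk. There are $2^M$ hypotheses, and differences of risks carry a factor $1/d$. This gives the upper bound.

For the lower bound, let $\E_b$ measure its input in the computational basis. On outcome $0$ it outputs a uniform $i$ and a bit $y$ equal to $b_i$ with probability $1/2+\gamma$. On other outcomes it outputs $\perp$. Neighbors satisfy $1-F\le4\gamma^2/(dM)$, and the excess risk of $h$ is $2\gamma|h-b|/(dM)$. Lemma~\ref{le:assouad} with $\gamma^2=dM/(32K)$ gives the lower bound $\gamma/(4d)$.

(b) The upper bound is Heisenberg-limited unitary estimation, which achieves expected infidelity $O(d^4/n^2)$~\cite{YRC}. For the lower bound, take $M=d^2-1$ traceless Hermitian matrices with $\Tr[H_iH_j]=d\delta_{ij}$, and let $U_b=\exp(\mathrm i\gamma\sum_ib_iH_i)$. For fixed $d$ and $\gamma\to0$,
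\begin{equation}
F(J_b,J_{b'})=|\Tr[U_b^\dagger U_{b'}]|/d=1-\gamma^2|b-b'|/2+O(\gamma^3).
\end{equation}
Take $\gamma=1/(3\sqrt K)$. For large $K$, neighbors satisfy $1-F\le1/(8K)$, and all pairs satisfy $\dtr(J_b,J_{b'})\ge\gamma|b-b'|/(2d)$. Lemma~\ref{le:assouad} gives the lower bound $\gamma(d^2-1)/(16d)$.
\end{proof}

\subsection{Imaging at random positions}

In Eq.~\eqref{eq:cq}, let $x$ be uniform over $M$ pixels and let each $\Lambda_x$ be an unknown qubit unitary. The risk is the average over pixels of the trace distance between the true and estimated Choi states. A learner that can choose the pixel spends $n/M$ uses on each and achieves $O(M/n)$, by Proposition~\ref{pr:tight}(b).

\begin{proposition}[No Heisenberg limit at random positions]
Let $n\ge M\ge2^{16}$. Suppose each pixel is drawn at random and revealed immediately after it acts on the probe. Then every adaptive entangled strategy with $n$ uses has worst-case expected risk $\Omega(\sqrt{M/n})$.
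\end{proposition}
\begin{proof}
The class is closed under input rotations. By Theorem~\ref{th:agnostic} with $d=2$ and $\eta=0$, a strategy with risk $\epsilon$ gives a learner with $K=16n+48$ samples and risk at most $\epsilon+4/\sqrt K$.

Let pixel $x$ apply $\mathrm{diag}(1,e^{2\mathrm i\gamma b_x})$, with $\gamma=\sqrt{M/(4K)}\le1/8$. Neighbors satisfy $1-F=(1-\cos\gamma)/M\le1/(8K)$. Lemma~\ref{le:assouad} applies with $\alpha=(\sin\gamma)/M$ and gives $\epsilon+4/\sqrt K\ge\sqrt{M/K}/32$. Since $\sqrt M\ge256$, we conclude that $\epsilon\ge\sqrt{M/K}/64$.
\end{proof}

\appendix
\section{Estimates for random Young diagrams}\label{app:shapes}

\begin{proof}[Proof of Lemma~\ref{le:shapes}]
(a) Put $u=d-1$ and $\mu=(\lambda_1,\dots,\lambda_u)$. Weyl's dimension formula, the AM--GM inequality and $u!\ge(u/e)^u$ give
\begin{equation}
\frac{q_\lambda}{\dim Q^u_\mu}=\prod_{i=1}^u\frac{\lambda_i-\lambda_d+d-i}{d-i}\le\big[e(1+K/u^2)\big]^u\le e^{3d+K/(4d)}.
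\end{equation}
The last step uses $\ln(1+y)\le1.21+y/8$ and $u\ge d/2$.

Let $Z=\mathrm{diag}(1,\dots,1,1/4)$. The branching rule for Schur polynomials gives $\chi_\lambda(Z)\ge4^{-\lambda_d}\dim Q^u_\mu$. Since $\sum_\lambda f_\lambda\chi_\lambda(Z)=(\Tr Z)^K$,
\begin{equation}
\Pr(\lambda_d<n)\le e^{3d+K/(4d)}\,4^n\Big(1-\frac3{4d}\Big)^K\le e^{3d+2n-K/(2d)}.
\end{equation}
This is at most $e^{-K/(4d)}$ when $K\ge8dn+12d^2$.

(b) By the Robinson--Schensted--Knuth correspondence~\cite{Stanley}, $\lambda$ is distributed as the shape of a uniform word of length $K$ on $d$ letters. The first row has the length of a longest weakly increasing subword, and the first column that of a longest strictly decreasing subword. There are at most $(d+t)^t/t!$ words of length $t$ of either kind. A union bound over positions bounds each probability by
\begin{equation}
\binom Kt\frac{(1+t/d)^t}{t!}\le\Big[\frac{e^2K(1+t/d)}{t^2}\Big]^t .
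\end{equation}

(c) Suppose first that $d<100n$. Then $d\le100r$ and $8dn+12d^2\le C_0nr$. Since $\lambda_r\ge\lambda_d$, part (a) gives the claim.

Suppose now that $d\ge100n$, so that $r=n$. If $\lambda_n<n$, every box lies in the first $n-1$ rows or the first $n-1$ columns. The first row or the first column then has length at least $t=\lceil K/(2n)\rceil$. For this $t$, the bracket in part (b) is at most $e^2(4n^2/K+2n/d)<1/e$. The probability is therefore at most $2e^{-K/(2n)}$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{FQR} M. Fanizza, Y. Quek and M. Rosati, Learning quantum processes without input control, PRX Quantum \textbf{5}, 020367 (2024); arXiv:2211.05005.
\bibitem{CL} K.-M. Chung and H.-H. Lin, Sample efficient algorithms for learning quantum channels in PAC model and the approximate state discrimination problem, arXiv:1810.10938.
\bibitem{IH} S. Ishizaka and T. Hiroshima, Asymptotic teleportation scheme as a universal programmable quantum processor, Phys. Rev. Lett. \textbf{101}, 240501 (2008).
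\bibitem{PLLP} S. Pirandola, R. Laurenza, C. Lupo and J. L. Pereira, Fundamental limits to quantum channel discrimination, npj Quantum Inf. \textbf{5}, 50 (2019).
\bibitem{COPW} S. Chen, R. O'Donnell, A. Pelecanos and J. Wright, Online shadow tomography matching the classical bounds, arXiv:2607.29686.
\bibitem{JHL} F. G. Jeronimo, Q. Huang and L. Liu, Dimension-free polylogarithmic quantum shadow tomography, arXiv:2608.06345.
\bibitem{GPSTW} S. Grewal, A. Pelecanos, J. Spilecki, E. Tang and J. Wright, Pretty good shadow tomography, arXiv:2610.06781.
\bibitem{SKJ} M. Subramanian, H. Kwon and L. Jiang, Quantum channel learning with limited parallel access, arXiv:2608.05307.
\bibitem{BGM} C. Bravo-Prieto, W. Gong and A. A. Mele, Quantum memory advantage for quantum process tomography, arXiv:2607.13476.
\bibitem{PL} S. Pirandola and C. Lupo, Ultimate precision of adaptive noise estimation, Phys. Rev. Lett. \textbf{118}, 100502 (2017).
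\bibitem{SSMH} M. Studzi\'nski, S. Strelchuk, M. Mozrzymas and M. Horodecki, Port-based teleportation in arbitrary dimension, Sci. Rep. \textbf{7}, 10871 (2017).
\bibitem{CLMSSW} M. Christandl, F. Leditzky, C. Majenz, G. Smith, F. Speelman and M. Walter, Asymptotic performance of port-based teleportation, Commun. Math. Phys. \textbf{381}, 379 (2021).
\bibitem{YKSQM} S. Yoshida, Y. Koizumi, M. Studzi\'nski, M. T. Quintino and M. Murao, One-to-one correspondence between deterministic port-based teleportation and unitary estimation, arXiv:2408.11902.
\bibitem{MSK} M. Mozrzymas, M. Studzi\'nski and P. Kopszak, Optimal multi-port-based teleportation schemes, Quantum \textbf{5}, 477 (2021).
\bibitem{SHO} S. Strelchuk, M. Horodecki and J. Oppenheim, Generalized teleportation and entanglement recycling, Phys. Rev. Lett. \textbf{110}, 010505 (2013).
\bibitem{KGBOSM} P. Kopszak, D. Grinko, A. Burchardt, M. Ozols, M. Studzi\'nski and M. Mozrzymas, Entanglement recycling in two-step port-based teleportation, preprint (2025).
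\bibitem{CDP08} G. Chiribella, G. M. D'Ariano and P. Perinotti, Memory effects in quantum channel discrimination, Phys. Rev. Lett. \textbf{101}, 180501 (2008).
\bibitem{KGAD} S. Kurdzia\l{}ek, W. G\'orecki, F. Albarelli and R. Demkowicz-Dobrza\'nski, Using adaptiveness and causal superpositions against noise in quantum metrology, Phys. Rev. Lett. \textbf{131}, 090801 (2023).
\bibitem{BDSW} B. Bergh, N. Datta, R. Salzmann and M. M. Wilde, Parallelization of adaptive quantum channel discrimination in the non-asymptotic regime, arXiv:2206.08350.
\bibitem{FI} A. Fujiwara and H. Imai, A fibre bundle over manifolds of quantum channels and its application to quantum statistics, J. Phys. A \textbf{41}, 255304 (2008).
\bibitem{ZJ} S. Zhou and L. Jiang, Asymptotic theory of quantum channel estimation, PRX Quantum \textbf{2}, 010343 (2021).
\bibitem{KU} N. Kura and M. Ueda, Standard quantum limit and Heisenberg limit in function estimation, Phys. Rev. Lett. \textbf{124}, 010507 (2020).
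\bibitem{BRS} S.~D. Bartlett, T. Rudolph and R. W. Spekkens, Reference frames, superselection rules, and quantum information, Rev. Mod. Phys. \textbf{79}, 555 (2007).
\bibitem{TWZ} E. Tang, J. Wright and M. Zhandry, Conjugate queries can help, arXiv:2510.07622.
\bibitem{YRC} Y. Yang, R. Renner and G. Chiribella, Optimal universal programming of unitary gates, Phys. Rev. Lett. \textbf{125}, 210501 (2020).
\bibitem{BO} C. B\u{a}descu and R. O'Donnell, Improved quantum data analysis, Proc. STOC (2021); arXiv:2011.10908.
\bibitem{HLM} A. W. Harrow, C. Y.-Y. Lin and A. Montanaro, Sequential measurements, disturbance and property testing, Proc. SODA (2017).
\bibitem{CDP09} G. Chiribella, G. M. D'Ariano and P. Perinotti, Theoretical framework for quantum networks, Phys. Rev. A \textbf{80}, 022339 (2009).
\bibitem{GW} R. Goodman and N. R. Wallach, \emph{Symmetry, Representations, and Invariants} (Springer, 2009).
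\bibitem{Stanley} R. P. Stanley, \emph{Enumerative Combinatorics}, Vol.~2 (Cambridge University Press, 1999), Chapter 7.
\bibitem{Jucys} A.-A. A. Jucys, Symmetric polynomials and the center of the symmetric group ring, Rep. Math. Phys. \textbf{5}, 107 (1974).
\bibitem{Yu} B. Yu, Assouad, Fano, and Le Cam, in \emph{Festschrift for Lucien Le Cam} (Springer, 1997), pp.~423--435.
\bibitem{Werner} R. F. Werner, Optimal cloning of pure states, Phys. Rev. A \textbf{58}, 1827 (1998).
\end{thebibliography}

\end{document}
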